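# Cyclic coordinate descent in nonsmooth hydrothermal problems: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayón, Grau, Ruiz and Suárez stated that cyclic coordinate descent for a hydrothermal system with pumped storage has a $C^1$-convergent subsequence, and that every such subsequence tends to a fixed point. We give an elementary proof of the second assertion for every admissible starting point, under their hypotheses, which include unique solvability of the one-plant problems. The first assertion follows if, as in their formulation, the starting point lies in an invariant set of curves with uniformly bounded second derivatives. A two-plant example shows, however, that no such set need exist and that the first assertion can fail. We prove it when each plant's output has negative second derivative with respect to its discharge rate and the hydraulic coupling is absent or satisfies an explicit smallness condition.

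**Keywords** Optimal control · Hydrothermal coordination · Coordinate descent · Exact penalty

## 1 Introduction

This paper simplifies and corrects the convergence theorem of Bayón, Grau, Ruiz and Suárez [1, Theorem 3]. Their algorithm lowers the fuel cost of a hydrothermal system by optimizing the discharge of one hydro-plant at a time. A sweep through all the plants defines a map $\Phi$, and the iterates are $\mathbf q_n=\Phi(\mathbf q_{n-1})$.

Let $\mathbb U_M$ be the set of admissible, piecewise $C^2$ curves with $\|\ddot{\mathbf z}\|_\infty<M$. Proposition 4 of [1] claims to provide an $M$ with $\Phi(\mathbb U_M)\subset\mathbb U_M$. For this $M$ and every $\mathbf q_0\in\mathbb U_M$, the theorem asserts that:

- **(E)** some subsequence of $\{\mathbf q_n\}$ converges in $C^1$;
- **(F)** the limit of every such subsequence is a fixed point of $\Phi$.

The argument in [1], the only one we know, extends the smooth case treated in [2]. It starts from Pontryagin's principle and passes to the limit, case by case, in the multipliers and the one-sided coordination functions. It then bounds second derivatives and applies a version of Zangwill's theorem [3]. General results on coordinate descent with unique block minimizers, such as [4, 5], do not settle the question, since they concern product constraints in finite dimension.

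Our proof uses no multipliers. We show that a small violation of the power limits can be repaired at proportional cost, and then move a little water between two nearby instants. These two steps make $\Phi$ continuous. This gives (F) for every admissible $\mathbf q_0$, and the whole theorem for every $M$ such that $\mathbb U_M$ is invariant (Theorem 2 and Corollary 1).

Without that invariance, **(E) is false under the hypotheses of [1]**. Section 6 exhibits a system that satisfies them and for which $\Phi$ has no fixed point. We therefore prove (E) under two additional conditions (Theorem 3). The first is $\partial^2H_i/\partial\dot z_i^2<0$, where $H_i$ is the output of plant $i$. Its importance is noted in the numerical section of [1], but it is missing from the theorem. The second is that the hydraulic coupling be absent or weak.

Several ingredients are classical. Lemma 1 combines a Filippov-type estimate [6], shooting, and exact penalization [7]; see [8] for exact penalties for differential inclusions with a free endpoint. Theorem 1 is a limiting form of the Weierstrass–Erdmann corner condition, studied for constrained problems in [9]. Proposition 1 follows the pattern of Berge's maximum theorem [10], and Theorem 2 is Zangwill's descent argument. Theorem 3 uses Doeblin's contraction for stochastic matrices [11]. A related aggregate structure is exploited for sequential Cournot adjustment in [12]. No result of [1] or [2] is used.

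## 2 Statement of the problem

There are $m$ hydro-plants. Plant $i$ has discharged the volume $z_i(t)$ by time $t$, and delivers the power $H_i(t,\mathbf z,v_i)$ when it discharges at rate $v_i$. As in [1], this power may depend on the volumes of the other plants (*hydraulic coupling*) but not on their rates. A thermal plant with cost $\Psi$ supplies the rest of the demand $P_d$. The problem is to minimize

$$J(\mathbf z)=\int_0^T L(t,\mathbf z,\dot{\mathbf z})\,dt,\qquad L(t,\mathbf z,\mathbf v)=\Psi\Big(P_d(t)-\sum_{i=1}^m H_i(t,\mathbf z,v_i)\Big),$$

over

$$\Theta=\{\mathbf z\in (C^1[0,T])^m:\ \mathbf z(0)=\mathbf 0,\ \mathbf z(T)=\mathbf b,\ H_i(t,\mathbf z(t),\dot z_i(t))\in I_i\ \text{ for all } i,t\},$$

where $I_i=[H_{i\min},H_{i\max}]$. Convergence in $\Theta$ refers to the norm $\max\{\|\mathbf z\|_\infty,\|\dot{\mathbf z}\|_\infty\}$.

We retain the following assumptions from the setting of [1].

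**(A1)** $P_d$ is continuous, and $\Psi$ is $C^1$, convex and strictly increasing. Each $H_i$ is continuous, and is $C^1$ with $\partial H_i/\partial v_i>0$ on each of the closed half-spaces $v_i\ge0$ and $v_i\le 0$.

**(A2)** $L$ is strictly convex in each $v_i$ separately.

**(A3)** The admissible rates are bounded. We fix $R$ such that $|\dot z_i|\le R-2$ for all $\mathbf z\in\Theta$ and all $i$.

Then $\Theta$ is closed and $J$ is continuous. All our estimates take place in the box

$$\Omega=[0,T]\times[-RT,RT]^m\times[-R,R]^m.$$

On $\Omega$, the function $L$ is Lipschitz in $(\mathbf z,\mathbf v)$, and each $H_i$ is Lipschitz with slope at least some $\mu>0$ in $v_i$. The letter $C$ denotes constants that depend only on the data.

The *one-plant problem* for $\mathbf q\in\Theta$ and an index $i$ is defined as follows. Write $\mathbf q[w]$ for $\mathbf q$ with its $i$-th component replaced by $w$, and minimize $J^i_{\mathbf q}(w)=J(\mathbf q[w])$ over

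$$\Theta^i_{\mathbf q}=\{w\in C^1[0,T]:\ w(0)=0,\ w(T)=b_i,\ H_i(t,\mathbf q[w](t),\dot w(t))\in I_i\ \text{ for all } t\}.$$

This problem does not depend on $q_i$, and $q_i$ is feasible for it.

## 3 A necessary condition for a minimum

We first allow competitors that violate the power limits slightly.

**Lemma 1** *Under (A1) and (A3) there are $\varepsilon,K>0$ with the following property. Let $\mathbf q\in\Theta$, and let $w\in C^1[0,T]$ satisfy $w(0)=0$, $w(T)=b_i$ and $|\dot w|\le R-1$. If the violation*

$$d(t)=\operatorname{dist}\big(H_i(t,\mathbf q[w](t),\dot w(t)),\,I_i\big)$$

*never exceeds $\varepsilon$, then*

$$\inf_{\Theta^i_{\mathbf q}}J^i_{\mathbf q}\le J^i_{\mathbf q}(w)+K\int_0^T d(t)\,dt.$$

*Proof* Let $h(t,y,v)$ be the value of $H_i$ at rate $v$ and volumes $\mathbf q(t)$, with $y$ in place of $q_i(t)$. Let $g(t,y,u)$ be the $v\in[-R,R]$ for which $h(t,y,v)$ is nearest to $u$. If $v=g(t,y,u)$ exceeds $\tilde v=g(\tilde t,\tilde y,\tilde u)$, then $h(t,y,v)\le u$ and $h(\tilde t,\tilde y,\tilde v)\ge\tilde u$, so

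$$\mu(v-\tilde v)\le u-\tilde u+C(|t-\tilde t|+|y-\tilde y|).$$

Thus $g$ is Lipschitz, and nondecreasing in $u$.

Put $u(t)=h(t,w,\dot w)$, so that $\dot w=g(t,w,u)$. For $c\in\mathbb R$, let $u_c(t)$ be the point of $I_i$ nearest to $u(t)+c$, and let $y_c\in C^1[0,T]$ solve

$$\dot y=g(t,y,u_c),\qquad y(0)=0.$$

For large $c$ we have $u_c\equiv H_{i\max}$. Since $\dot q_i\le g(t,q_i,H_{i\max})$, comparison of scalar differential equations then gives $y_c(T)\ge b_i$. Likewise $y_c(T)\le b_i$ for large $-c$. By continuity, some $y=y_c$ has $y(T)=b_i$.

If $c\ge0$, then $u_c\ge u-d$, and we put $e=y-w$. If $c<0$, then $u_c\le u+d$, and we put $e=w-y$. In both cases

$$\dot e\ge -C(|e|+d),\qquad e(0)=e(T)=0.$$

Apply Gronwall's inequality forward from $0$ to the negative part of $e$, and backward from $T$ to its positive part. This gives $\|e\|_\infty\le C\int d$. Since $\int\dot e=0$, the integral of $|\dot e|$ is twice that of the negative part of $\dot e$, so $\int|\dot e|\le C\int d$ too. Hence $J^i_{\mathbf q}(y)\le J^i_{\mathbf q}(w)+K\int d$.

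It remains to check that $y\in\Theta^i_{\mathbf q}$. The interval $h(t,y(t),[-R,R])$ contains all points within $\mu$ of $h(t,y,\dot w)$, and this number is within $C\varepsilon$ of $I_i$. So the interval meets $I_i$ if $C\varepsilon\le\mu$. Its point nearest to $u_c(t)\in I_i$, which is $h(t,y,\dot y)$, then lies in $I_i$. □

**Definition 1** A *jump* of a set $E\subset\Theta$ is a quadruple $(\tau,\zeta,\alpha,\beta)$ for which there are $\mathbf p_k\in E$ and $s_k,t_k\to\tau$ with

$$\mathbf p_k(\tau)\to\zeta,\qquad \dot{\mathbf p}_k(s_k)\to\alpha,\qquad \dot{\mathbf p}_k(t_k)\to\beta.$$

The roles of $\alpha$ and $\beta$ can be interchanged. If the derivatives of the curves in $E$ are not equicontinuous, extracting subsequences produces a jump with $\alpha\ne\beta$. By the Arzelà–Ascoli theorem, therefore,

$$\alpha=\beta\ \text{ in every jump of }E\quad\Longrightarrow\quad E\text{ is relatively compact in }\Theta. \tag{1}$$

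Let $E_i$ be the set of $\mathbf p\in\Theta$ such that $p_i$ minimizes $J^i_{\mathbf p}$ on $\Theta^i_{\mathbf p}$. Write $\partial_i^{\pm}$ for the one-sided derivatives with respect to $v_i$.

**Theorem 1** *Under (A1) and (A3), every jump of $E_i$ with $\alpha_i<\beta_i$ satisfies*

$$\partial_i^+L(\tau,\zeta,\alpha)\ \ge\ \partial_i^-L(\tau,\zeta,\beta). \tag{2}$$

*Proof* We move water from time $t_k$ to time $s_k$. By continuity of $\dot{\mathbf p}_k$, we may take these to be distinct points of $(0,T)$. Choose $r_k\to0$ so small that the two windows of radius $r_k$ around them are disjoint and lie in $[0,T]$, and that $\dot{\mathbf p}_k$ varies by less than $1/k$ on each. Put $\theta(x)=\max\{0,1-|x|\}$, fix $0<\eta<\min\{1,\beta_i-\alpha_i\}$, and define

$$w_k(0)=0,\qquad \dot w_k(t)=\dot p_{k,i}(t)+\eta\,\theta\Big(\frac{t-s_k}{r_k}\Big)-\eta\,\theta\Big(\frac{t-t_k}{r_k}\Big).$$

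Then $w_k(T)=b_i$, $|\dot w_k|\le R-1$ and $|w_k-p_{k,i}|\le r_k$.

Nothing changes before the first window or after the second. Between them the rate is unchanged, so the violation $d_k$ and the change in $L$ are $O(r_k)$, on an interval of length $o(1)$. On the windows, the volumes tend uniformly to $\zeta$, and $\dot w_k$ is within $o(1)$ of $[\alpha_i,\beta_i]$. The increasing function $H_i(\tau,\zeta,\cdot)$ maps both ends of this segment into $I_i$, and hence the whole segment. Thus $d_k=o(1)$ on the windows.

Altogether $\|d_k\|_\infty\to0$ and $\int d_k=o(r_k)$, so Lemma 1 gives $J(\mathbf p_k[w_k])-J(\mathbf p_k)\ge-o(r_k)$. Divide by $r_k$ and let $k\to\infty$. With $\ell=L(\tau,\zeta,\cdot)$ and $\mathbf e_i$ the $i$-th unit vector, we obtain

$$\int_{-1}^1\big[\ell(\alpha+\eta\theta(x)\mathbf e_i)-\ell(\alpha)+\ell(\beta-\eta\theta(x)\mathbf e_i)-\ell(\beta)\big]\,dx\ge0.$$

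Dividing by $\eta$ and letting $\eta\downarrow0$ gives (2). □

## 4 Definition of the descent algorithm

The algorithm requires the following assumption, which is built into Definition 2 of [1].

**(A4)** For every $\mathbf q\in\Theta$ and every $i$, the functional $J^i_{\mathbf q}$ has exactly one minimizer $w^*$ on $\Theta^i_{\mathbf q}$, and $\mathbf q[w^*]\in\Theta$.

**Definition 2** Set $\Phi_i(\mathbf q)=\mathbf q[w^*]$ and $\Phi=\Phi_m\circ\dots\circ\Phi_1$. Given $\mathbf q_0\in\Theta$, set $\mathbf q_n=\Phi(\mathbf q_{n-1})$.

Each $\Phi_i$ takes values in $E_i$, and strictly lowers $J$ unless it leaves its argument fixed. Consequently

$$J(\Phi(\mathbf q))\le J(\mathbf q),\quad\text{with equality only if }\Phi(\mathbf q)=\mathbf q. \tag{3}$$

**Proposition 1** *Under (A1)–(A4), each $\Phi_i$ is continuous on $\Theta$.*

*Proof* Let $\mathbf p_k\to\mathbf q$, and consider a jump of $\{\Phi_i(\mathbf p_k)\}$. For $j\ne i$ we have $\alpha_j=\beta_j$, since these components converge in $C^1$. If $\alpha_i<\beta_i$, then (2) contradicts (A2). The opposite inequality is excluded by symmetry. By (1), the sequence $\{\Phi_i(\mathbf p_k)\}$ is relatively compact.

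Let $\mathbf p\in\Theta$ be any of its cluster points, and let $w^*$ be the $i$-th component of $\Phi_i(\mathbf q)$. The violation of $w^*$ relative to $\mathbf p_k$ tends uniformly to zero, so Lemma 1 gives

$$J(\Phi_i(\mathbf p_k))\le J(\mathbf p_k[w^*])+o(1).$$

Hence $J(\mathbf p)\le J(\Phi_i(\mathbf q))$. Since $\mathbf p$ agrees with $\mathbf q$ outside the $i$-th component, uniqueness in (A4) forces $\mathbf p=\Phi_i(\mathbf q)$. □

## 5 Convergence of the algorithm

**Theorem 2** *Under (A1)–(A4), for every $\mathbf q_0\in\Theta$, the limit of every convergent subsequence of $\{\mathbf q_n\}$ is a fixed point of $\Phi$.*

*Proof* If $\mathbf q_{n_k}\to\mathbf q$, the monotone sequence $J(\mathbf q_n)$ tends to $J(\mathbf q)$. By Proposition 1, $J(\Phi(\mathbf q))=\lim J(\mathbf q_{n_k+1})=J(\mathbf q)$. Now apply (3). □

**Corollary 1** *Under (A1)–(A4), if $\Phi(\mathbb U_M)\subset\mathbb U_M$, then (E) and (F) hold for every $\mathbf q_0\in\mathbb U_M$.*

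*Proof* All the $\dot{\mathbf q}_n$ are $M$-Lipschitz, so (1) and Theorem 2 apply. □

This completes the proof of the theorem of [1] for an invariant $\mathbb U_M$. As Section 6 will show, such a set need not exist, so we now give conditions that guarantee compactness. A prime on $H_j$ will denote differentiation with respect to $v_j$.

**(A5)** $\Psi$ is $C^2$, and each $H_j$ is $C^2$ with $H_j''<0$ on each of the closed half-spaces $v_j\ge0$ and $v_j\le0$.

Under (A5), compactness of $\Omega$ provides constants $\sigma>0$ and $\gamma,\rho_1,\dots,\rho_m\ge0$ such that, on $\Omega$ and with $P=P_d-\sum_jH_j$,

$$-H_j''\ge\sigma (H_j')^2,\qquad \Psi''(P)\le\gamma\,\Psi'(P), \tag{4}$$

$$|H_j'(t,\tilde{\mathbf z},v_j)-H_j'(t,\mathbf z,v_j)|\le\rho_i\,H_j'(t,\mathbf z,v_j). \tag{5}$$

In (5), $j\neq i$, and $\tilde{\mathbf z}$ and $\mathbf z$ differ only in the $i$-th coordinate. Put

$$\lambda=\frac{\sigma}{\sigma+\gamma},\qquad \kappa=\prod_{i=1}^m(1+2\rho_i).$$

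Without hydraulic coupling we may take every $\rho_i=0$, and condition (a) below is then automatic.

**Theorem 3** *Assume (A1)–(A5), let $\mathbf q_0\in\Theta$, and suppose that either*

*(a) $\kappa<1+\lambda^m$, or*

*(b) $\|\mathbf q_{n+1}-\mathbf q_n\|_\infty\to0$.*

*Then $\{\mathbf q_n\}$ is relatively compact in $\Theta$, and both (E) and (F) hold.*

*Proof* We show that a sweep contracts the jumps in power. For $\mathbf p\in\Theta$, let $U(\mathbf p,t)\in\mathbb R^{m+1}$ list the powers at time $t$, with the thermal power as entry $0$. Its entries add up to $P_d(t)$. Set

$$\Lambda=\lim_{r\downarrow0}\ \sup\big\{\|U(\mathbf q_n,t)-U(\mathbf q_n,s)\|_1:\ n\ge0,\ |t-s|\le r\big\}<\infty.$$

Each $H_j$ is strictly increasing in $v_j$, so by (1) and Theorem 2 it suffices to prove $\Lambda=0$.

Suppose $\Lambda>0$, and choose $n_k,s_k,t_k$ with $t_k-s_k\to0$ along which the displayed norm tends to $\Lambda$. Then $n_k\to\infty$, since each $U(\mathbf q_n,\cdot)$ is uniformly continuous. Put $\mathbf p_k^0=\mathbf q_{n_k-1}$ and $\mathbf p_k^i=\Phi_i(\mathbf p_k^{i-1})$. After passing to a subsequence, each $\{\mathbf p^i_k\}$ defines a jump $(\tau,\zeta^i,\alpha^i,\beta^i)$ along $s_k,t_k$. The vectors

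$$\delta^i=\lim_k\big[U(\mathbf p^i_k,t_k)-U(\mathbf p^i_k,s_k)\big],\qquad i=0,\dots,m,$$

each have entries adding up to zero, and $\|\delta^0\|_1\le\Lambda=\|\delta^m\|_1$.

*Step 1: plant $i$ shares its jump with the thermal plant.* Let $i\ge1$ and suppose $\delta^i_i>0$, so that $\alpha^i_i<\beta^i_i$. Let $P$ be the thermal power at $(\tau,\zeta^i,\alpha^i)$. Then (2) reads

$$\frac{\partial_i^+H_i(\tau,\zeta^i,\alpha^i_i)}{\partial_i^-H_i(\tau,\zeta^i,\beta^i_i)}\le\frac{\Psi'(P+\delta^i_0)}{\Psi'(P)}.$$

By (A2), $H_i'$ can only jump downward at $v_i=0$. Integrating $-H_i''/H_i'\ge\sigma H_i'$ therefore shows that the left side is at least $\exp(\sigma\delta^i_i)>1$. Thus $\delta_0^i>0$, and by (4) the right side is at most $\exp(\gamma\delta^i_0)$. So $\sigma\delta^i_i\le\gamma\delta^i_0$, which gives

$$\delta^i_0=\lambda_i(\delta^i_0+\delta^i_i)\quad\text{for some }\lambda_i\in[\lambda,1].$$

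The same conclusion holds by symmetry if $\delta^i_i<0$, and with $\lambda_i=1$ if $\delta^i_i=0$.

Let $Q_i$ be the matrix that replaces the entries $x_0,x_i$ of a vector by $\lambda_i(x_0+x_i)$ and $(1-\lambda_i)(x_0+x_i)$, leaving the others unchanged. We have shown that $Q_i\delta^i=\delta^i$. Since $Q_i$ is nonnegative with column sums $1$, it does not increase $\|\cdot\|_1$.

*Step 2: the sweep contracts.* Every entry in row $0$ of $Q=Q_m\cdots Q_1$ is at least $\lambda^m$. Indeed, $Q_j$ sends at least the fraction $\lambda$ of entry $j$ to entry $0$, and every factor keeps at least the fraction $\lambda$ of entry $0$ in place. Subtracting $\lambda^m$ from each entry of this row leaves a nonnegative matrix with column sums $1-\lambda^m$. It does not alter $Q\delta^0$, because the entries of $\delta^0$ add up to zero. Hence

$$\|Q\delta^0\|_1\le(1-\lambda^m)\Lambda.$$

*Step 3: the effect of coupling.* The map $\Phi_i$ changes neither the volumes nor the rates of the other plants. Integrating (5) in $v_j$ thus gives $|\delta^i_j-\delta^{i-1}_j|\le\rho_i|\delta^{i-1}_j|$ for $j\ne0,i$. The entries of $\delta^i-\delta^{i-1}$ add up to zero, so

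$$\|\delta^i-Q_i\delta^{i-1}\|_1=\|Q_i(\delta^i-\delta^{i-1})\|_1\le2\sum_{j\ne0,i}|\delta^i_j-\delta^{i-1}_j|\le2\rho_i\|\delta^{i-1}\|_1.$$

In particular $\|\delta^i\|_1\le(1+2\rho_i)\|\delta^{i-1}\|_1$. Adding the $m$ errors gives $\|\delta^m-Q\delta^0\|_1\le(\kappa-1)\Lambda$. With Step 2 we obtain

$$\Lambda\le(\kappa-\lambda^m)\Lambda,$$

which is impossible in case (a). In case (b) all the $\zeta^i$ coincide, so Step 3 holds with every $\rho_i$ replaced by $0$, and the same contradiction follows. □

Condition (b) is also necessary for relative compactness. Indeed, along any convergent subsequence, $\mathbf q_{n_k+1}-\mathbf q_{n_k}\to0$ by Proposition 1 and Theorem 2.

## 6 Examples

**A system without fixed points.** Take $T=2$, $m=2$, $P_d=6$, $\Psi(x)=e^x$, $I_1=I_2=[-3,3]$ and $\mathbf b=(2-3/e,\,1)$. Both plants have pumped storage:

$$H_i=a_i(t)\varphi(v_i),\qquad \varphi(v)=\min\{v,3v\},\qquad a_1(t)=e^{t-1},\quad a_2(t)=1.$$

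The power limits amount to $v_i\in V_i(t)=[-1/a_i(t),\,3/a_i(t)]$. Assumptions (A1)–(A3) hold, as do the remaining hypotheses of [1, Section 2]. Namely, $\Psi$ is strictly convex, $L$ is smooth off the hyperplanes $v_i=0$, and on $v_i=0$ we have $H_i\ne\pm3$ and $\partial H_i/\partial z_i=0$. The line $\mathbf q_0(t)=t\mathbf b/2$ is admissible, and belongs to $\mathbb U_M$ for every $M>0$.

To verify (A4), fix the continuous rate of the other plant. The minimizer of the strictly convex function $L+c_iv_i$ over $V_i(t)$ is continuous in $(t,c_i)$. It is the upper endpoint for $c_i\le0$, and the lower endpoint for large $c_i$. For some $c_i$, therefore, its integral is $b_i$. Integrating the pointwise inequality shows that this rate gives the unique solution of the one-plant problem. The other plant's constraint is unaffected.

Suppose that $\Phi$ has a fixed point, with rates $\mathbf v$. Each $\Phi_i$ then fixes it. So there are $c_1,c_2$ such that, for every $t$, the point $\mathbf v(t)$ minimizes $L+c_1v_1+c_2v_2$ on $V_1(t)\times V_2(t)$ in each variable separately. This function is convex, and its directional derivative is the sum of those along the two coordinates. Hence $\mathbf v(t)$ is a joint minimizer. Compare it with

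$$\bar{\mathbf v}(t)=(0,1)\quad(t<1),\qquad \bar{\mathbf v}(t)=(te^{1-t},0)\quad(t>1),$$

which respects the limits and has integral $\mathbf b$. Let $H$ and $\bar H=\max\{1,t\}$ be the total hydro-powers produced by $\mathbf v$ and $\bar{\mathbf v}$. Integration gives $\int e^{6-H}\le\int e^{6-\bar H}$.

Put $a=\max\{a_1,1\}$. Then $\bar H=a(\bar v_1+\bar v_2)$ and $e^{6-\bar H}=e^5/a$. Since $a_i\le a<3a_i$, we also have $H\le a(v_1+v_2)$, with equality only if $v_1=0$ for $t<1$ and $v_2=0$ for $t>1$. By convexity of the exponential,

$$0\ge\int_0^2\big(e^{6-H}-e^{6-\bar H}\big)\ge e^5\int_0^2\frac{\bar H-H}{a}\ge e^5\int_0^2(\bar v_1+\bar v_2-v_1-v_2)=0.$$

Equality throughout forces $H=\bar H=a(v_1+v_2)$. Hence $v_2=1$ on $(0,1)$ and $v_2=0$ on $(1,2)$, which contradicts the continuity of $v_2$.

Thus $\Phi$ has no fixed point. By Theorem 2, (E) fails for every starting point, and by Corollary 1 no nonempty $\mathbb U_M$ is invariant. The mechanism is the known bang–singular–bang behaviour of plants that are linear in the rate [13].

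The gap in [1] lies in the proof of Proposition 4, where the Euler equation of plant $i$ is written as $\ddot z_i=f_i(t,\mathbf z,\dot{\mathbf z})$. That equation also contains the terms $\Psi''H_i'H_j'\ddot z_j$ for $j\ne i$, so the bound on second derivatives can grow from one sweep to the next.

**The five-plant system of [1].** In [1, Section 6], each output has the form $p-bp^2$, where $b$ is a loss coefficient and $p$ is proportional to the rate times the stored volume. On the increasing branch of this model (A5) holds, and we may take $R=2.7\cdot10^6$. The tabulated data give $|p|\le225$ on $\Omega$ and a total hydro-power of at most $830$. Only plant 5 depends on other plants. A change in $z_3$ or $z_4$ alters its stored volume by a relative amount below $4.6\cdot10^{-4}$.

For any nonnegative demand, (4) and (5) then hold with

$$\sigma=2.7\cdot10^{-4},\qquad \gamma=\rho_3=\rho_4=6\cdot10^{-4},\qquad \rho_1=\rho_2=\rho_5=0.$$

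This gives $\kappa<1.0025$ and $\lambda^5>0.0028$, so condition (a) of Theorem 3 is met. For this system we assume (A4), as [1] does, and have not verified it.

## 7 Conclusions

Under the hypotheses of [1], a penalty estimate and an exchange of water between two instants suffice to show that every $C^1$ cluster point of the algorithm is a fixed point. Those hypotheses do not ensure that a cluster point exists. One does exist if the outputs have negative second derivative in the rates and the hydraulic coupling is absent or satisfies $\kappa<1+\lambda^m$. We have not determined whether (A1)–(A5) alone imply (E) when the coupling is strong.
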